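# Minimax-Optimal Adversarial Learning of Information-Theoretic Privacy Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when adversarial training learns a data release mechanism with the optimal tradeoff between mutual information leakage and distortion, and how many samples it needs. Such training minimizes a lower bound on leakage, so a mechanism may defeat its adversary and still leak. We show that no algorithm can prevent this merely because the networks represent an optimal mechanism and its optimal adversary. It can be prevented if they approximate the corresponding pair for the problem with a relative entropy penalty of any weight $\beta\in(0,1]$. Penalized training then controls the true leakage, against every attacker. For bounded losses, its excess loss from $n$ samples is of order
$$\frac{\eta}{\beta}+\frac{\log|\mathcal Q|}{\beta n}+\frac{\log|\mathcal K|}{\beta^2 n},$$
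where $\mathcal K$ and $\mathcal Q$ are the mechanism and adversary classes, and $\eta$ is the approximation error of a single pair. The sizes of the observation and release spaces do not appear. We prove that all three terms are necessary for every learning rule. We also obtain consistency for every distribution with a finite sensitive alphabet, a globally convergent gradient method, and polynomial sample complexity for Gaussian attributes.

## I. Introduction

This paper concerns the design of a data release mechanism from training samples. The mechanism observes $W$ and publishes $Z$, which should stay close to a useful attribute $Y$ and reveal little about a sensitive attribute $X$. When the joint law is known, minimizing $I(X;Z)$ at a given distortion is a convex program [2], [3].

For an unknown law, Tripathy, Wang and Ishwar [1] proposed Privacy-Preserving Adversarial Networks (PPAN). A randomized mechanism is trained against a network that estimates the posterior of $X$ given $Z$. On synthetic data, their trained mechanisms lie close to the optimal curve. They do not prove that this must happen.

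The obstacle is that the adversary's score is only a lower bound on leakage, and the mechanism is trained to make that score small. One can assume that the adversary approximates the posterior of whichever mechanism training produces, but this becomes less plausible as the mechanism network grows. We would prefer the assumption customary in supervised learning, that the networks approximate *one* good solution.

We show that this weaker assumption fails for the PPAN objective and succeeds once a relative entropy penalty is added. With the penalty, a single well-chosen adversary has a unique best response. A mechanism that scores well must be close to that response in relative entropy, and this limits how much it can hide.

### A. Related Work

Adversarial methods for concealing an attribute were also developed in [4], [5]. Experiments show that the resulting representations can retain information missed during training [6].

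Existing guarantees restrict the release or assume a strong adversary. The bounds of [7] depend on alphabet sizes, and [8] restricts the encoder to finitely many cells. The certificates of [9] depend on the $\chi^2$-information between input and release, which is at least $e^{I(W;Z)}-1$. The auditing bounds of [10] depend on the smoothness of the audited mechanism's posterior, or on the size of its output alphabet.

The penalized objective is not new. Song et al. [11] combine a relative entropy term with an adversarial term. Their adversarial guarantee assumes that the adversary is close to the posterior of the trained mechanism, which is the assumption we remove.

The closest work in method is that of Zhan et al. [12] on offline reinforcement learning. They use strong convexity to reduce the requirements on two function classes to representation of one regularized saddle point. We take this idea from them. Their objective is linear in the occupancy measure, whereas we must control a mutual information that the data may not allow us to estimate. We also need faster rates to match our lower bound.

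Fast rates under relative entropy regularization are known for bandits [13]. Our use of data processing resembles its use in the analysis of Blahut–Arimoto algorithms [14]. The exponential moment and testing arguments follow standard methods [15], [16].

### B. Contributions and Paper Outline

Section II formulates the problem and gives two negative results. With the Gaussian adversary architecture of [1], a global minimizer of the PPAN objective can leak arbitrarily more than the optimum. Moreover, representing an unpenalized saddle point is insufficient for any algorithm.

Section III contains the main results. Theorem 1 bounds the true loss of penalized training, and Theorem 2 shows that the bound is minimax optimal. To our knowledge, this is the first guarantee of near-optimal mutual information privacy for general function classes that asks them to approximate only one mechanism and one adversary. The section also treats consistency and gradient training.

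Section IV treats Gaussian attributes. Proofs are in the appendices.

## II. Problem Formulation and Penalized Training

### A. The Privacy-Utility Objective

Let $(W,X,Y)\sim P$ take values in standard Borel spaces. Logarithms are natural, and the entropy $h(X)$, relative to a fixed base measure, is finite. A mechanism $K$ draws $Z\sim K_W$. For a distortion $d\ge0$ and a weight $\lambda>0$, set
$$F(K)=I(X;Z)+\lambda\,\mathbb E\,d(Y,Z),\qquad F^*=\inf_K F(K).$$
If $F(K)\le F^*+\tau$, then $K$ leaks at most $\tau$ more than any mechanism of no greater distortion. As in [1], $W=Y$ is the *useful data only* model and $W=(X,Y)$ is the *full data* model.

Fix a reference mechanism $K^0$, such as pure noise. Write $D(K\|K')=\mathbb E\,\mathrm{KL}(K_W\|K'_W)$. For $0<\beta\le1$, define
$$F_\beta(K)=F(K)+\beta D(K\|K^0),\qquad F_\beta^*=\inf_K F_\beta(K).$$
Both infima range over all mechanisms.

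The penalty changes the optimum only slightly. For example, let $Y,Z\in[0,1]^m$, let $d$ be squared error, and let $K^0$ be uniform. Replace any release by a uniform point of its cell in a grid of side $1/\lceil1/\beta\rceil$. Leakage does not increase, distortion increases by at most $2\beta m$, and the new density is at most $(2/\beta)^m$. Hence, for every $P$,
$$F^*\le F_\beta^*\le F^*+\beta m\big(2\lambda+\log(2/\beta)\big).\tag{1}$$

### B. Training from Samples

An adversary is a conditional density $Q(x|z)$. The payoff is
$$L(K,Q)=h(X)+\mathbb E\big[\log Q(X|Z)+\lambda d(Y,Z)\big]+\beta D(K\|K^0).$$
Up to the constant $h(X)$, the PPAN objective is the case $\beta=0$. Let $Q_K$ be the true posterior under $K$. The variational identity of [17] gives
$$F_\beta(K)=L(K,Q)+\mathcal E(K,Q),\qquad \mathcal E(K,Q)=\mathbb E\,\mathrm{KL}\big(Q_K(\cdot|Z)\,\|\,Q(\cdot|Z)\big).\tag{2}$$
Thus $\mathcal E(K,Q)$ is the leakage that $Q$ misses.

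Given $n$ independent samples, define
$$\hat L(K,Q)=h(X)+\frac1n\sum_{i=1}^n\Big[\int\big(\log Q(x_i|z)+\lambda d(y_i,z)\big)K_{w_i}(dz)+\beta\,\mathrm{KL}(K_{w_i}\|K^0_{w_i})\Big].$$
Let $\mathcal K$ and $\mathcal Q$ be finite classes. For networks, the logarithm of the class size is at most the number of bits in the weights. We assume that $F_\beta$ is finite on $\mathcal K$ and that the integrals above exist in $[-\infty,\infty)$.

Training returns $\hat K\in\mathcal K$ satisfying
$$\max_{Q\in\mathcal Q}\hat L(\hat K,Q)\le\min_{K\in\mathcal K}\max_{Q\in\mathcal Q}\hat L(K,Q)+\hat\epsilon,\qquad \mathbb E\hat\epsilon\le\epsilon.\tag{3}$$
The unknown constant $h(X)$ does not affect this rule. We evaluate $F(\hat K)$ on a fresh record with $\hat K$ fixed. The attacker may therefore know $P$, the training set and $\hat K$.

### C. Failure without the Penalty

The Gaussian experiments of [1] use an adversary with diagonal covariance. Enlarging that network does not remove the following problem.

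**Proposition 1** (A leaking global minimizer). *Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent standard Gaussian pairs with correlation $\rho\in(0,1)$. Take $W=Y$, squared error, $\beta=0$, $s=1-\rho^2/2$ and $\lambda=\rho^2/(2s)$. Let $\mathcal Q$ be any class of product densities $Q_1(x_1|z)Q_2(x_2|z)$ containing $\mathcal N(\rho z,sI)$. Then*
$$Z_1=Z_2=(Y_1+Y_2)/2$$
*minimizes $\sup_{Q\in\mathcal Q}L(K,Q)$ over all mechanisms of finite distortion. Its leakage is $-\frac12\log(1-\rho^2)$, while the optimum at the same distortion is $-\log s<\log2$.*

The difficulty is not specific to one architecture or algorithm.

**Proposition 2** (An unpenalized saddle point is insufficient). *For every $n$ there is a problem with finite alphabets, binary $X$, $W=Y$, $\lambda=1$, $d\le2$, $|\mathcal K|=2$ and $|\mathcal Q|=1$, and a family of distributions, such that:*

1. *For each distribution, $F^*=0$, and the classes contain an optimal mechanism and its true posterior. These form a saddle point of the unrestricted game with $\beta=0$.*
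2. *Every learning rule, even one with outputs outside $\mathcal K$, has $\mathbb EF(\hat K)\ge1/5$ for some distribution in the family.*

Both propositions are proved in Appendix A.

## III. Main Results

### A. One Adversary Controls the True Leakage

Fix an adversary $\bar Q$, and write
$$c(x,y,z)=\log\bar Q(x|z)+\lambda d(y,z),\qquad \bar c(w,z)=\mathbb E[c(X,Y,z)\mid W=w].$$
Its *Gibbs response* is
$$G_w(dz)=\frac{e^{-\bar c(w,z)/\beta}}{N(w)}\,K^0_w(dz),$$
where $N(w)$ is the normalizer.

Call $\bar Q$ *regular* if $0<N(W)<\infty$ almost surely, $F_\beta(G)<\infty$, and $\log\bar Q(X|Z)$ is integrable whenever $F_\beta(K)<\infty$. This holds, for example, when $d$ and $\log\bar Q$ are bounded. For regular $\bar Q$ and $F_\beta(K)<\infty$, substitution gives
$$L(K,\bar Q)=g(\bar Q)+\beta D(K\|G),\qquad g(\bar Q)=h(X)-\beta\,\mathbb E\log N(W).\tag{4}$$
In particular, $g(\bar Q)\le F_\beta^*$.

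We measure the quality of a pair $(\bar K,\bar Q)$ by its duality gap
$$\eta=\big[F_\beta(\bar K)-F_\beta^*\big]+\big[F_\beta^*-g(\bar Q)\big].\tag{5}$$
Each bracket concerns one class. The smallest available gap can only decrease when either class grows.

**Proposition 3** (From one adversary to all). *Let $\bar Q$ be regular, with Gibbs response $G$, and let $F_\beta(K)<\infty$.*

*(a) If $\bar Q=Q_G$, then $G$ is the unique minimizer of $F_\beta$, $g(\bar Q)=F_\beta^*$, and*
$$F_\beta(K)-F_\beta^*\le(1+\beta)D(K\|G)=(1+1/\beta)\big(L(K,\bar Q)-F_\beta^*\big).$$

*(b) If $\mathcal X$ is finite, $\bar Q\ge e^{-b}$, and some pair $(\bar K,\bar Q)$ has gap $\eta$, then*
$$F_\beta(K)-F_\beta^*\le10(2+b)\big(D(K\|G)+\eta/\beta\big).$$

Part (a) bounds the true loss from *above* by the score against one adversary, however complicated $K$ is. The proof is in Appendix B.

### B. Finite-Sample Guarantee

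Put $D_K(w)=\mathrm{KL}(K_w\|G_w)$ and
$$\xi_K=\int\big(c(X,Y,z)-\bar c(W,z)\big)(K_W-G_W)(dz).$$
Choose $\sigma\ge0$ and $B>0$ such that, for all $K\in\mathcal K$ and $t\in\mathbb R$,
$$\mathbb E[e^{t\xi_K}\mid W]\le e^{t^2\sigma^2D_K(W)/2},\qquad \mathbb E\,(D_K(W)-B)_+\le B/n.\tag{6}$$

**Theorem 1** (True loss of penalized training). *Let $\bar K\in\mathcal K$ and a regular $\bar Q\in\mathcal Q$ have gap $\eta$, and suppose (6) holds. Set*
$$\Delta=\frac{4(\eta+\epsilon)}{\beta}+\frac{4\log|\mathcal Q|}{\beta n}+\frac{4\sigma^2\log|\mathcal K|}{\beta^2n}+\frac{B(1+2\log|\mathcal K|)}{n}.$$
*Every rule satisfying (3) has the following guarantees.*

*(a) If $\bar Q=Q_G$, then $\mathbb EF_\beta(\hat K)\le F_\beta^*+2\Delta$.*

*(b) If $\mathcal X$ is finite and $\bar Q\ge e^{-b}$, then $\mathbb EF_\beta(\hat K)\le F_\beta^*+13(2+b)\Delta$.*

The proof is in Appendix B. Since $F\le F_\beta$, these are bounds on true leakage plus weighted distortion. The class $\mathcal Q$ need not approximate the posterior of any other member of $\mathcal K$.

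Condition (6) is automatic for bounded losses. In case (b), suppose $\mathrm{KL}(K_w\|K^0_w)\le\Lambda$ on $\mathcal K$, and put $\ell=b+\lambda\sup d$. The function $c$ ranges over an interval of length $\ell$. Pinsker's inequality gives $|\int c\,d(K_w-G_w)|\le\ell\sqrt{D_K(w)/2}$, and also $dG_w/dK^0_w\ge e^{-\ell/\beta}$. By Hoeffding's lemma, we may take
$$\sigma^2=\ell^2/2,\qquad B=\Lambda+\ell/\beta.\tag{7}$$
When $W=Y$, distortion does not contribute to $\xi_K$, so $\sigma^2=b^2/2$ suffices. In the full data model, $\sigma=0$.

For example, consider images $W=Y\in[0,1]^m$ with a finite sensitive label. Fix $b$ and $\lambda$, take $\beta=\tilde\Theta(\tau/m)$, and suppose $\Lambda=O(m/\beta)$ and $\eta+\epsilon=O(\beta\tau)$. By (1),
$$n=\tilde O\Big(\frac{m^2\log|\mathcal K|}{\tau^3}+\frac{m\log|\mathcal Q|}{\tau^2}\Big)$$
samples give $\mathbb EF(\hat K)\le F^*+O(\tau)$. With full data, $\tau^{-3}$ improves to $\tau^{-2}$.

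Explicit mechanism densities are not essential. The proof allows the penalty in $\hat L$ to be replaced by any upper bound on it. One then adds to $\eta$ the expected slack at $\bar K$, multiplied by $\beta$.

### C. The Minimax Rate

Call a problem *admissible* if it has finite alphabets, $|\mathcal X|=4$, $W=Y$, $\lambda=1$ and $d\le2$, and its classes satisfy
$$|\mathcal K|\le N_K,\qquad|\mathcal Q|\le N_Q,\qquad \mathrm{KL}(K_w\|K^0_w)\le1\quad\text{for all }K\in\mathcal K\text{ and all }w.$$
Call a distribution admissible for that problem if the classes contain a pair of gap at most $\eta$ with $\bar Q\ge1/8$. The learner knows the problem but not the distribution.

**Theorem 2** (Matching bounds). *Let $0<\beta\le1/200$, $\eta\ge0$, $n\ge1$, $N_K\ge2$ and $N_Q\ge1$. Put*
$$\mathcal R=\min\Big\{1,\ \frac\eta\beta+\frac{\log N_Q}{\beta n}+\frac{\log N_K}{\beta^2n}\Big\}.$$
*There are universal constants $c_0,C_0>0$ such that:*

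1. *On every admissible problem and distribution, rule (3) with $\epsilon=0$ has $\mathbb EF_\beta(\hat K)-F_\beta^*\le C_0\mathcal R$.*
2. *There is an admissible problem on which every learning rule, with any output mechanism, has $\mathbb EF(\hat K)-F_\beta^*\ge c_0\mathcal R$ for some admissible distribution.*

The proof is in Appendix C. The lower bound also applies to the larger quantities $F(\hat K)-F^*$ and $F_\beta(\hat K)-F_\beta^*$.

Thus the amplification of approximation error by $1/\beta$ is unavoidable. The two networks also have different statistical costs: in the worst case, a bit of mechanism capacity costs $1/\beta$ times as much as a bit of adversary capacity.

### D. Consistency and Gradient Training

For growing networks, the approximation assumption can be removed. Call a family of bounded functions *universal* if every bounded measurable $u$ is, under every probability measure, a limit in measure of members bounded by $\sup|u|+1$. Clipped ReLU networks with rational weights are universal on Euclidean spaces.

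**Proposition 4** (Every data distribution). *Let $\mathcal X$ be finite and $d$ bounded. Let $\mathcal K_n$ and $\mathcal Q_n$ be increasing finite classes. Suppose their unions contain the mechanisms $K_w\propto e^{u(w,z)}K^0_w$ and the adversaries $Q(x|z)\propto e^{v(x,z)}$, for $u$ and $v$ in universal families. Let $\Lambda_n\ge1$ bound $\mathrm{KL}(K_w\|K^0_w)$ on $\mathcal K_n$. If $\epsilon\to0$ and*
$$\Lambda_n\log(e|\mathcal K_n|)+\log|\mathcal Q_n|=o(n),$$
*then $\mathbb EF_\beta(\hat K)\to F_\beta^*$ for every $P$ and every fixed $\beta$.*

The adversary class may grow arbitrarily more slowly than the mechanism class.

Theorem 1 assumes that the empirical game is approximately solved. In the full data model, the Gibbs response does not depend on $P$, and this permits a convergent algorithm.

Let $Q_\phi(x|z)\propto\exp\langle\phi,T(x,z)\rangle$, where $\|T\|\le1$ and $\|\phi\|\le R$. Start at $\phi_1=0$. At step $t$, take a fresh record and draw $z_t$ from the Gibbs response $K_t$ to $Q_{\phi_t}$. Then take a projected gradient ascent step on $\log Q_\phi(x_t|z_t)$, with step size $R/(2\sqrt n)$.

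**Proposition 5** (Full data: global convergence). *Let $\mathcal X$ be finite and $d$ bounded. Put $\eta_R=F_\beta^*-\sup_{\|\phi\|\le R}g(Q_\phi)$. Then*
$$\frac1n\sum_{t=1}^n\mathbb EF_\beta(K_t)-F_\beta^*\le\frac{20(2+2R+\log|\mathcal X|)}{\beta}\Big(\eta_R+\frac R{\sqrt n}\Big).$$

Propositions 4 and 5 are proved in Appendix D.

## IV. Learning the Optimum Tradeoff for Gaussian Attributes

Let $(X,Y)$ be centered and jointly Gaussian with nonsingular covariance. Let $Y\in\mathbb R^m$, and normalize so that $\mathbb E\|X\|^2,\mathbb E\|Y\|^2\le m$. Denote the largest canonical correlation by $\rho<1$. Take $W=Y$, squared error, and $K^0=\mathcal N(0,I_m)$.

**Proposition 6** (Useful data only: Gaussian vectors). *The minimizer of $F_\beta$ has the form $K^*_y=\mathcal N(My,V)$, with posterior $Q^*(\cdot|z)=\mathcal N(Az,S)$. Suppose that, for some $\Lambda\ge1$:*

- *every $K\in\mathcal K$ satisfies $\mathrm{KL}(K_y\|K^0)\le\Lambda(m+\|y\|^2)$;*
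- *some $\bar K\in\mathcal K$ satisfies $D(\bar K\|K^*)\le1/n$;*
- *some $Q'\in\mathcal Q$ satisfies $|\log Q'-\log Q^*|\le(1+\|x\|^2+\|z\|^2)/n$.*

*Then rule (3) with $\epsilon=0$ satisfies*
$$\mathbb EF(\hat K)-F^*\le C_\lambda\Big[\beta m\log\frac e\beta+\frac{\log|\mathcal Q|+\Lambda m\log(en)\log(e|\mathcal K|)}{\beta n}+\frac{\log|\mathcal K|}{(1-\rho^2)\beta^2n}\Big],$$
*where $C_\lambda$ depends only on $\lambda$.*

The proof is in Appendix E. The last two assumptions ask only for finite-precision versions of linear Gaussian maps. The other members of the classes may be nonlinear. Taking $\beta=n^{-1/3}$ gives a sample size polynomial in the dimension, $\Lambda$, the network sizes and the inverse accuracy.

For independent coordinate pairs, the product of the scalar solutions satisfies Proposition 3(a), so $S$ is diagonal. The penalty therefore repairs Proposition 1 without changing the adversary architecture.

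## V. Conclusion

With a relative entropy penalty, adversarial training approaches the optimal privacy-utility tradeoff whenever the networks approximate one penalized saddle point. For each small penalty weight, its error is minimax optimal in the useful data only model. Representing an unpenalized saddle point is insufficient for every algorithm.

These are learning guarantees, not certificates computed from the data, since we do not estimate $\eta$. We have not proved that gradient methods solve (3) for general deep networks, or that the faster full data rate is optimal.

## Appendix A. Proofs of the Negative Results

### Proof of Proposition 1

Let $Q^*=\mathcal N(\rho z,sI)$. Since $X-\rho Y$ is independent of $(Y,Z)$,
$$\mathbb E\|X-\rho Z\|^2=2(1-\rho^2)+\rho^2\,\mathbb E\|Y-Z\|^2.$$
The choice of $\lambda$ cancels the distortion in $L(K,Q^*)$, leaving $L(K,Q^*)=\lambda-\log s$ for every $K$ of finite distortion. This number is therefore a lower bound on both $F(K)$ and $\sup_{Q\in\mathcal Q}L(K,Q)$.

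The mechanism $Z=Y/2+\mathcal N(0,I/4)$ has distortion $1$ and leakage $-\log s$, so it is optimal.

The averaging mechanism also has distortion $1$. Under it, $Y_i|Z\sim\mathcal N(Z_i,1/2)$, and hence $X_i|Z\sim\mathcal N(\rho Z_i,s)$. Its best product adversary is thus $Q^*$, so it minimizes the restricted objective. It reveals $Y_1+Y_2$ exactly, which gives leakage $-\frac12\log(1-\rho^2)$. ∎

### Proof of Proposition 2

Let $W=(V,A_1,A_2)$ be uniform on $\{1,\dots,100n^2\}\times\{\pm1\}^2$. A release is a triple $(V',i,R)$ with $i\in\{1,2\}$ and $R\in\{\pm1\}$. Its distortion is $0$ if $(V',R)=(V,A_i)$, and $2$ otherwise.

For $\iota\in\{1,2\}$ and a sign-valued function $f$, let $X=f(V)A_\iota$. The class $\mathcal K$ consists of the two mechanisms releasing $(V,i,A_i)$, and $\mathcal Q$ consists of the uniform adversary. The mechanism with $i\ne\iota$ has zero distortion and uniform posterior. This proves the first claim.

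For any $K$, apply (2) with
$$\tilde Q(x|v,i,R)=\tfrac12\big(1+\tfrac12xf(v)R\,\mathbf 1\{i=\iota\}\big).$$
Almost surely, $\log(2\tilde Q)+d\ge\log(3/2)\mathbf 1\{i=\iota\}$. Hence $F(K)\ge\log(3/2)\Pr_K(i=\iota)$.

Choose $\iota$ and $f$ uniformly. With probability at least $0.99$, the sampled values of $V$ are distinct. Conditional on this event, the sample is independent of $\iota$. The law of $W$ does not depend on $\iota$ either. The average loss is therefore at least $0.495\log(3/2)>1/5$. ∎

## Appendix B. Proofs of the Upper Bounds

### Proof of Proposition 3

Equations (2) and (4) give
$$F_\beta(K)=g(\bar Q)+\beta D(K\|G)+\mathcal E(K,\bar Q).\tag{8}$$

(a) Taking $K=G$ shows that $F_\beta(G)=g(\bar Q)$. By (8), $G$ is the unique minimizer, up to null sets. The chain rule and data processing give
$$\mathcal E(K,Q_G)\le\mathrm{KL}(P^K_{XZ}\|P^G_{XZ})\le D(K\|G).$$
Substitute this into (8), and use (4) for the final equality.

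(b) Write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. We use $H^2\le\mathrm{KL}$ and the following converse [18, Lemma 5]: if $d\mu/d\nu\le e^b$, then $\mathrm{KL}(\mu\|\nu)\le(2+b)H^2(\mu,\nu)$.

Put $\mu_K=P^K_{XZ}$ and $\nu_K=P^K_Z\bar Q$. Their density ratio is $Q_K/\bar Q\le e^b$, so
$$\mathcal E(K,\bar Q)\le(2+b)H^2(\mu_K,\nu_K).$$
Both measures are images of $P_WK$ under channels that do not depend on $K$. Consequently, both $H(\mu_K,\mu_{\bar K})$ and $H(\nu_K,\nu_{\bar K})$ are at most $\sqrt{D(K\|G)}+\sqrt{D(\bar K\|G)}$. The triangle inequality gives
$$H(\mu_K,\nu_K)\le2\sqrt{D(K\|G)}+2\sqrt{D(\bar K\|G)}+\sqrt{\mathcal E(\bar K,\bar Q)}.$$
By (8), $\eta=\beta D(\bar K\|G)+\mathcal E(\bar K,\bar Q)$. Cauchy–Schwarz now yields
$$\mathcal E(K,\bar Q)\le9(2+b)\big(D(K\|G)+\eta/\beta\big).$$
Substitute this into (8) and use $g(\bar Q)\le F_\beta^*$. ∎

### Proof of Theorem 1

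We use one consequence of Jensen's inequality three times:
$$\mathbb Ee^{U_j}\le1\ \text{ for }j=1,\dots,N\quad\Longrightarrow\quad\mathbb E\max_jU_j\le\log N.\tag{9}$$
Let $\hat D_K$ and $\hat\xi_K$ be the sample averages of $D_K(W)$ and $\xi_K$.

*Step 1: the adversaries.* For every $Q$, Jensen's inequality gives
$$\mathbb E\exp\int\log\frac{Q(X|z)}{Q_{\bar K}(X|z)}\,\bar K_W(dz)\le\mathbb E_{\bar K}\frac{Q(X|Z)}{Q_{\bar K}(X|Z)}\le1.$$
By independence, (9) applies to $n[\hat L(\bar K,Q)-\hat L(\bar K,Q_{\bar K})]$. Thus
$$\mathbb E\max_{Q\in\mathcal Q}\hat L(\bar K,Q)\le F_\beta(\bar K)+\frac{\log|\mathcal Q|}{n}.$$
Since $\bar Q\in\mathcal Q$ and $\bar K\in\mathcal K$, rule (3) implies
$$\hat L(\hat K,\bar Q)\le\max_{Q\in\mathcal Q}\hat L(\bar K,Q)+\hat\epsilon.$$
The definition of $G$ gives the identity
$$\hat L(K,\bar Q)-\hat L(G,\bar Q)=\beta\hat D_K+\hat\xi_K.$$
Also $\mathbb E\hat L(G,\bar Q)=g(\bar Q)$. Combining these facts,
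$$\mathbb E\big[\beta\hat D_{\hat K}+\hat\xi_{\hat K}\big]\le\eta+\epsilon+\frac{\log|\mathcal Q|}{n}.\tag{10}$$

*Step 2: the noise.* If $\sigma>0$, take $t=-\beta/\sigma^2$ in (6). Independence gives
$$\mathbb E\exp\Big\{\frac{n\beta}{\sigma^2}\Big(-\hat\xi_K-\frac\beta2\hat D_K\Big)\Big\}\le1.$$
By (9),
$$\mathbb E\Big[-\hat\xi_{\hat K}-\frac\beta2\hat D_{\hat K}\Big]\le\frac{\sigma^2\log|\mathcal K|}{\beta n}.$$
If $\sigma=0$, then $\xi_K=0$ and the same bound holds. Adding (10) gives
$$\mathbb E\hat D_{\hat K}\le\frac{2(\eta+\epsilon)}\beta+\frac{2\log|\mathcal Q|}{\beta n}+\frac{2\sigma^2\log|\mathcal K|}{\beta^2n}.$$

*Step 3: fresh records.* Put $u_K=\min\{D_K(W),B\}$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb Ee^{-u_K/B}\le e^{-\mathbb Eu_K/(2B)}$. A third use of (9) gives
$$\mathbb E\max_{K\in\mathcal K}\big(\tfrac12\mathbb Eu_K-\hat D_K\big)\le\frac{B\log|\mathcal K|}{n}.$$
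By (6), $D(K\|G)\le\mathbb Eu_K+B/n$. Therefore $\mathbb ED(\hat K\|G)\le\Delta$. Proposition 3 completes both parts, using $\eta/\beta\le\Delta/4$ in part (b). ∎

## Appendix C. Proof of Theorem 2

The upper bound follows from Theorem 1(b), from (7) with $b=\log8$ and $\Lambda=1$, and from the trivial bound $F_\beta(\hat K)\le\log4+3$.

For the lower bound we use two sensitive bits. The first determines the penalized optimum through a weak signal. The second looks like noise in the sample. It is perfectly concealed by that optimum, but leaks when the mechanism departs from it.

### A. Construction

The parameters are positive integers $q,N$ and numbers $p\in(0,1]$, $\theta\in(0,1/2]$ and $r\in(0,1/8]$. Set
$$\alpha=\operatorname{artanh}r,\qquad \mu=\frac{\beta\operatorname{artanh}\theta}{\alpha}\le\frac{2\beta\theta}{r},\qquad \nu=2r+\mu\theta.$$
Our choices will ensure $\mu\le1/2$, and hence $\nu\le1/2$. Choose $k\ge N$ with $n^22^{-k}\le1/8$.

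The observation $W=(J,V,A,C)$ has independent components:

- $J$ equals each of $1,\dots,q$ with probability $p/q$, and equals $0$ otherwise;
- $V$ is uniform on $\{\pm1\}^k$;
- $A$ is a fair sign;
- $C$ is a fair bit.

Call a record *free* if $J\ne0$ and $C=1$.

A release is a triple $(J',V',R)$, where $R$ is a sign. Its distortion is zero if $(J',V')=(J,V)$ and either the record is free or $R=A$. Otherwise it is $2$. Let $K^0_w$ be uniform on the releases of zero distortion.

The distributions are indexed by $s\in\{\pm1\}^q$, $l\in\{1,\dots,N\}$ and $f:\{\pm1\}^k\to\{\pm1\}$. For $x\in\{\pm1\}^2$, set
$$P(x|W)=\tfrac14\big(1+x_1V_l\,a_1+x_2f(V)\,a_2\big),$$
where
$$(a_1,a_2)=\begin{cases}(0,0),&J=0,\\ A\,(\nu,\,-s_J\theta/2),&J\ne0,\ C=0,\\ A\,(-s_J\mu,\,1/2),&J\ne0,\ C=1.\end{cases}$$
This is a probability distribution, and $X$ is uniform given $(J,V)$.

Let $K_s$ be the mechanism of zero distortion with $\mathbb E[R|W]=s_J\theta A$ on free records. Take $\mathcal K=\{K_s:s\in\{\pm1\}^q\}$. Its members have pointwise divergence at most $\log2$ from $K^0$.

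Under $K_s$, conditional on $(J,V)$ with $J\ne0$, the sign $R$ is fair and $a_1,a_2$ have mean zero. Their conditional correlations with $R$ are
$$\mathbb E[a_1R\mid J,V]=\tfrac12(\nu-\mu\theta)=r,\qquad\mathbb E[a_2R\mid J,V]=0.$$
The posterior is therefore
$$Q_l(x|j,v,R)=\tfrac14\big(1+r\,x_1v_lR\,\mathbf 1\{j\ne0\}\big)\ge\tfrac18.$$

For a sign $u$, we have $\log(1+ru)=\frac12\log(1-r^2)+\alpha u$. On a free record and on the support of $K^0$, the cost $\bar c$ of $Q_l$ is thus a constant minus $s_J\beta\operatorname{artanh}(\theta)AR$. Its Gibbs response is exactly $K_s$.

By Proposition 3(a), the pair $(K_s,Q_l)$ has gap zero. A sign of mean $\theta$ has divergence at most $\theta^2$ from a fair sign, so
$$F_\beta^*\le F(K_s)+\beta p\theta^2/2.\tag{11}$$

### B. Loss of an Arbitrary Mechanism

For any mechanism $K$, define
$$t_j=\mathbb E_K[AR\mid J=j,C=1],\qquad e_j=t_j-s_j\theta.$$
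The law of $W$ is fixed, so $t_j$ depends only on $K$. Put $\psi_j=e_j/4$ and $\psi_0=0$, and consider the adversary
$$\tilde Q(x|j,v,R)=Q_l(x|j,v,R)\,\frac{\exp(\psi_jx_2f(v)R)}{\cosh\psi_j}.$$
Since $r\le1/8$ and $|\psi_j|\le3/8$, we have $|\log(4\tilde Q)|\le1$.

Form $K'$ from $K$ by overwriting $(J',V')$ with $(J,V)$, and overwriting $R$ with $A$ on records that are not free. This preserves every $t_j$ and changes only releases of distortion $2$. By (2),
$$F(K)\ge\mathbb E_K[\log(4\tilde Q)+d]\ge\mathbb E_{K'}\log(4\tilde Q).$$
Under $K'$, for $j\ne0$,
$$\mathbb E[X_1V_lR\mid J=j]=r-s_j\mu e_j/2,\qquad\mathbb E[X_2f(V)R\mid J=j]=e_j/4.$$
Using $\log\cosh\psi\le\psi^2/2$, we obtain
$$F(K)\ge F(K_s)+\frac pq\sum_{j=1}^q\Big(\frac{e_j^2}{32}-\frac{\alpha\mu|e_j|}{2}\Big).$$
Now $\alpha\mu|e_j|/2\le\beta\theta|e_j|\le\beta(\theta^2+e_j^2)/2$. Together with (11), this gives
$$F(K)-F_\beta^*\ge\frac pq\sum_{j=1}^q\Big[\Big(\frac1{32}-\frac\beta2\Big)e_j^2-\beta\theta^2\Big].\tag{12}$$

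### C. Reduction to Testing

Choose $s,l,f$ independently and uniformly. Call the sample with all values of $X_2$ deleted the *reduced sample*. Suppose the following condition holds.

**(T)** For each $j$, the laws of the reduced sample given $s_j=1$ and given $s_j=-1$ have total variation distance at most $1/4$.

When the sampled values of $V$ are distinct, the random function $f$ makes the values of $X_2$ independent fair signs, independent of $s$ and the reduced sample. A collision has probability at most $1/8$. The two laws of the complete sample are therefore at distance at most $1/2$.

For every $t$, we have $(t-\theta)^2+(t+\theta)^2\ge2\theta^2$. Integrating against the common part of the two laws shows that every learning rule has $\mathbb Ee_j^2\ge\theta^2/2$. By (12) and $\beta\le1/200$,
$$\mathbb E[F(\hat K)-F_\beta^*]\ge p\theta^2\Big(\frac1{64}-\frac{5\beta}4\Big)\ge\frac{p\theta^2}{128}.\tag{13}$$
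Some distribution in the family attains at least this average.

### D. Three Choices of Parameters

*Mechanism term.* Take $q=\lfloor\log_2N_K\rfloor$, $p=1$, $N=1$, $r=1/8$, $\mathcal Q=\{Q_1\}$, and
$$\theta^2=\min\Big\{\frac14,\frac{q}{4096\beta^2n}\Big\}.$$
Then $\mu\le16\beta\theta<1/2$. Two reduced-sample laws whose indices differ only in $s_j$ have relative entropy
$$\frac nq\,\mu\operatorname{artanh}\mu\le\frac{2n\mu^2}{q}\le\frac18.$$
Pinsker's inequality and convexity give (T). By (13), the loss is at least a constant times $\min\{1,\log N_K/(\beta^2n)\}$.

*Adversary term.* Take $q=1$, $\theta=1/2$, $r=\sqrt\beta$, $N=N_Q$ and $\mathcal Q=\{Q_1,\dots,Q_N\}$. Then $\mu\le\sqrt\beta$, $\nu\le\frac52\sqrt\beta$, and $\mathbb Ea_1^2\le4p\beta$.

Compare the reduced sample with the law under which $X_1$ is an independent fair sign. For either value of $s$, the likelihood ratio is
$$\frac1N\sum_{l=1}^N\prod_{i=1}^n\big(1+X_{1,i}V_{i,l}\,a_1(W_i)\big).$$
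Products with different indices $l$ have cross moment $1$. Hence
$$\chi^2=\frac{(1+\mathbb Ea_1^2)^n-1}{N}\le\frac{e^{4np\beta}-1}{N}.\tag{14}$$
Choose $p=\min\{1,\log(1+N/16)/(4\beta n)\}$. Then $\chi^2\le1/16$, so each law is within total variation $1/8$ of the comparison law. This proves (T). Since $\log(1+N/16)\ge\frac1{16}\log N$, the loss is at least a constant times $\min\{1,\log N_Q/(\beta n)\}$.

*Approximation term.* For $\eta>0$, keep $q=1$, $\theta=1/2$ and $r=\sqrt\beta$. Set $p=\min\{1,\eta/(2\beta)\}$, and choose $N$ large enough that (14) is at most $1/16$. Then (T) holds.

Let $\mathcal Q$ contain only the uniform adversary. Its Gibbs response is $K^0$, and its value $g$ is zero. Paired with $K_s$, it has gap
$$F_\beta(K_s)\le pr^2+\beta p/8\le2p\beta\le\eta.$$
Every distribution in the family is therefore admissible. By (13), the loss is at least a constant times $\min\{1,\eta/\beta\}$.

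Choosing the construction with the largest bound proves the theorem. ∎

## Appendix D. Proofs of Consistency and Convergence

### Proof of Proposition 4

*Approximating the mechanism.* Let $F_\beta(K)<\infty$, and let $\kappa$ be the density of $K$ relative to $K^0$. For $T>1$, define
$$\kappa_T=(1-1/T)\min\{\kappa,T\}+a_T(w),$$
where $a_T(w)\in[1/T,1]$ normalizes the density. Then $\log\kappa_T$ is bounded, $\kappa_T\le\kappa+1$, and $\kappa_T\to\kappa$.

Dominated convergence gives convergence in total variation and convergence of the penalty. Since $\mathcal X$ is finite and $d$ is bounded, $F$ is continuous in total variation. Approximating $\log\kappa_T$ by universality and using bounded convergence, we get $\inf_{\cup_n\mathcal K_n}F_\beta=F_\beta^*$.

*Approximating the adversary.* Fix $\gamma\in(0,1/2)$, and let $\pi$ be the law of $Z$ under $K^0$. The adversaries with $Q\ge\gamma/|\mathcal X|$ form a convex, weakly compact subset of $L^2(\pi)^{|\mathcal X|}$. When $D(K\|K^0)<\infty$, we have $P_Z^K\ll\pi$. Thus $L(K,\cdot)$ is concave and norm continuous on this set, and hence weakly upper semicontinuous.

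Fan's theorem [19] permits exchanging the infimum and maximum of a real convex-concave function when the maximizing set is compact and the function is upper semicontinuous on it. For each $K$, the choice $Q=(1-\gamma)Q_K+\gamma/|\mathcal X|$ gives $L(K,Q)\ge F_\beta(K)+\log(1-\gamma)$. Consequently, some $Q^\gamma\ge\gamma/|\mathcal X|$ satisfies
$$g(Q^\gamma)\ge F_\beta^*+\log(1-\gamma).$$

Approximate $\log Q^\gamma$ by universality. The formula for $g$ in (4) is continuous under uniformly bounded convergence in measure. For all large $n$, the classes therefore contain a fixed pair with $\eta\le3\gamma$ and $b=O(\log(|\mathcal X|/\gamma))$.

Theorem 1(b) and (7) give
$$\limsup_n\mathbb EF_\beta(\hat K)-F_\beta^*=O\big(\beta^{-1}\gamma\log(|\mathcal X|/\gamma)\big).$$
Let $\gamma\to0$. ∎

### Proof of Proposition 5

Fix $\bar Q=Q_{\bar\phi}$ with $\|\bar\phi\|\le R$, and let $G$ be its Gibbs response. The function $\phi\mapsto\log Q_\phi(x|z)$ is concave, with gradient norm at most $2$. Projected gradient ascent from zero with step size $a$ has regret at most $R^2/(2a)+2an$ [20]. Hence
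$$\sum_{t=1}^n\big[\log\bar Q(x_t|z_t)-\log Q_{\phi_t}(x_t|z_t)\big]\le2R\sqrt n.$$
By (4), the conditional mean of term $t$, given the past, is
$$g(\bar Q)+\beta D(K_t\|G)-g(Q_{\phi_t})\ge\beta D(K_t\|G)-\big(F_\beta^*-g(\bar Q)\big).$$
Thus
$$\frac1n\sum_t\mathbb ED(K_t\|G)\le\frac{F_\beta^*-g(\bar Q)+2R/\sqrt n}{\beta}.$$
Apply Proposition 3(b) with $b=2R+\log|\mathcal X|$, letting $F_\beta(\bar K)$ tend to $F_\beta^*$. Optimizing over $\bar\phi$ gives the claim. ∎

## Appendix E. Proof of Proposition 6

*The saddle point.* Minimize $F_\beta$ over the mechanisms $\mathcal N(My,V)$ with $V\succ0$. Their penalty is
$$D(K\|K^0)=\tfrac12\big[\operatorname{tr}(M\Sigma_YM^\top)+\operatorname{tr}V-m-\log\det V\big].$$
This has compact sublevel sets, and $F$ is continuous and nonnegative. A minimizer $K^*$ therefore exists. Its posterior has the form $Q^*=\mathcal N(Az,S)$.

For this adversary there is a matrix $T$ such that, up to a function of $y$,
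$$\bar c(y,z)+\tfrac\beta2\|z\|^2=\tfrac12z^\top Hz-z^\top Ty,\qquad H=(2\lambda+\beta)I-A^\top S^{-1}A.$$
Within the Gaussian family, $L(\cdot,Q^*)$ is a smooth lower bound on the smooth function $F_\beta$, with equality at $K^*$. Its gradient therefore vanishes there. Differentiating in $V$ and $M$ gives $H=\beta V^{-1}$ and $HM=T$.

Thus $K^*$ is the Gibbs response to $Q^*$. A finite penalty implies a finite second moment, so $Q^*$ is regular. Proposition 3(a) shows that $K^*$ minimizes $F_\beta$ over all mechanisms. We also obtain
$$V^{-1}\preceq(1+2\lambda/\beta)I.\tag{15}$$

*The constant $\sigma$.* Let $u$ be the difference between the means of $K_y$ and $K^*_y$. Conditional on $Y=y$,
$$\xi_K=(X-\mathbb E[X|y])^\top S^{-1}Au.$$
This is centered Gaussian. Since $S\succeq\Sigma_{X|Y}\succeq(1-\rho^2)\Sigma_X$, its variance is at most $u^\top A^\top S^{-1}Au$, and
$$AVA^\top\preceq A\Sigma_ZA^\top=\Sigma_X-S\preceq\frac{\rho^2}{1-\rho^2}S.$$
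The variance is consequently at most $\frac{\rho^2}{1-\rho^2}u^\top V^{-1}u$. The Donsker–Varadhan inequality, applied to linear functions, gives $u^\top V^{-1}u\le2D_K(y)$. We may therefore take $\sigma^2=2\rho^2/(1-\rho^2)$.

*The constant $B$.* The same inequality, applied to $\|z\|^2/4$, gives
$$\int\|z\|^2K_y(dz)\le6\Lambda(m+\|y\|^2)\qquad(K\in\mathcal K).\tag{16}$$
Comparison of $K^*$ with $K^0$ gives $\mathbb E\|Y-MY\|^2+\operatorname{tr}V\le2m$. Hence $\mathbb E\|MY\|^2\le6m$ and $\log\det V\le m\log2$. By (15) and (16), every $K\in\mathcal K$ satisfies
$$D_K(y)\le\Gamma(y):=\Lambda(m+\|y\|^2)+m+(1+2\lambda/\beta)\big[6\Lambda(m+\|y\|^2)+\|My\|^2\big].$$
Put $\gamma=\mathbb E\Gamma(Y)$, which is $O((1+\lambda)\Lambda m/\beta)$. The variable $\Gamma(Y)/\gamma$ is a convex combination of $1$ and squared standard normal variables. Thus $\mathbb Ee^{\Gamma(Y)/(4\gamma)}\le\sqrt2$, and (6) holds with $B=4\gamma\log(en)$.

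*Finite precision.* Adjoin $Q^*$ to $\mathcal Q$. By (16) and the assumption on $Q'$,
$$\mathbb E\max_{K\in\mathcal K}|\hat L(K,Q^*)-\hat L(K,Q')|\le14\Lambda m/n.$$
The trained mechanism therefore satisfies (3) for the enlarged class with $\epsilon=14\Lambda m/n$. By Proposition 3(a), the pair $(\bar K,Q^*)$ has gap at most $2/n$. Theorem 1(a) now bounds $\mathbb EF_\beta(\hat K)-F_\beta^*$ by the last two terms in the proposition.

*The cost of the penalty.* The release $Z=0$ has loss at most $\lambda m$. In computing $F^*$, we may thus restrict to mechanisms with $F(K)\le\lambda m$, all of which have $\mathbb E\|Z\|^2\le4m$.

Add independent $\mathcal N(0,\beta I)$ noise to such a release. Leakage does not increase, and distortion increases by $\beta m$. By convexity, the new divergence from $K^0$ is at most $2m+\frac m2\log(1/\beta)$. Therefore
$$F_\beta^*-F^*\le\beta m\big(\lambda+2+\tfrac12\log(1/\beta)\big),$$
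which supplies the first term. ∎
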